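# The Worst-Case Excursion of Primal-Dual Ascent Is Triply Exponential in the Number of Multipliers

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines how far the primal-dual ascent algorithm of Fisher and Shapiro [4; §5] can move away from an optimal dual solution. The primal problem is

$$\min f(x)\quad\text{s.t. } g(x)\le b,\quad x\in X, \tag{1.1}$$

where $X=\{x^t\}$ is finite and $g$ has $m$ components. With $\gamma^t=g(x^t)-b$, the dual problem is

$$\max_{u\ge0}L(u),\qquad L(u)=\min_t\{f(x^t)+u\gamma^t\}. \tag{1.2}$$

Two features recommend the algorithm for branch and bound. It raises the bound $L$ whenever it moves, and it can start from multipliers inherited from an earlier subproblem. One would like a start near the optimum to keep the whole computation near the optimum.

Let $\|\cdot\|$ be the maximum norm, which is the norm the algorithm uses to choose directions. Define

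$$E(m)=\sup\frac{\|u^j-u^*\|}{\|u^0-u^*\|}.$$

The supremum is over all problems (1.1) with $m$ constraints, all dual optima $u^*$, all starting points $u^0\ne u^*$ and all iterates $u^j$. Writing lg for the binary logarithm, we prove

$$\lg\lg\lg E(m)=m+O(\log m). \tag{1.3}$$

Thus the distance to the optimum can grow by a factor $2^{2^{2^{m-O(\log m)}}}$ while the dual value improves at every step. In our examples the optimum is unique and the excursion involves no choice between steepest directions. Exact line search along the steepest directions, the longer step considered in [4], produces the same excursion. The upper bound in (1.3) holds for every norm in the direction problem. The box of [4] is therefore the worst norm for this purpose, up to $O(\log m)$ multipliers.

The examples have enormously many points and large coefficients, and the constant in $O(\log m)$ is large. We claim no such behavior for structured duals such as that of the traveling salesman problem.

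The closest earlier work concerns cases in which the distance cannot grow. For the Euclidean norm the analogue of $E(m)$ is 1, and Manselli and Pucci [8] bound the length of the path by $2^{O(m\log m)}$ times its diameter (see also Daniilidis et al. [3], Gupta et al. [6]). Stepanov and Teplitskaya [12] bound the length in any norm, but they assume that the distance to each later point of the curve is nonincreasing. For polyhedral L-concave functions, Fujishige, Murota and Shioura [5] show that steepest ascent takes a shortest route to a nearest optimum. Sakaue and Oki [10] use such properties to analyze warm starts. For general functions and norms, convergence rates are commonly stated in terms of the radius of the initial level set (Kelner et al. [7]), and Richtárik and Qian [9] exhibit a maximum norm step that increases the distance to the solution. We have not found a growth rate for $E(m)$ in the literature.

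Section 2 shows how to make the algorithm follow a prescribed polygon. Section 3 constructs an expanding spiral, and section 4 turns it into the lower bound. Section 5 contains the upper bound. Section 6 applies both to the greedy rule for chasing nested convex bodies and discusses the size of the examples.

## 2. Properties of Primal-Dual Ascent Paths

At a point $\bar u\ge0$ the algorithm holds a nonempty list of indices $t$ attaining the minimum in $L(\bar u)$. It finds an optimal solution $v^*$ of

$$\begin{aligned}\sigma^*=\max\ &\sigma\\ \text{s.t. }&\sigma\le v\gamma^t\quad\text{for } t \text{ on the list},\\ &\|v\|\le1,\qquad v_i\ge0\ \text{ if }\bar u_i=0.\end{aligned} \tag{2.1}$$

If $\sigma^*=0$, then $\bar u$ is optimal. Otherwise it finds the largest $\theta$ with $\bar u+\theta v^*\ge0$ and $L(\bar u+\theta v^*)=L(\bar u)+\theta\sigma^*$. If $\theta=0$, a new index is added to the list. If $\theta>0$, the algorithm moves to $\bar u+\theta v^*$. The iterates $u^0,u^1,\dots$ are the distinct points visited.

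**Lemma 2.1.** The iterate $u^{j+1}$ is a point nearest to $u^j$ in the convex set
$$K_{j+1}=\{u\ge0\mid L(u)\ge L(u^{j+1})\}.$$
This remains true if any other norm is used both in (2.1) and to measure distance.

Proof: For $y\ge0$, $y\ne u^j$, the vector $v=(y-u^j)/\|y-u^j\|$ is feasible in (2.1). Some listed $t$ therefore has $v\gamma^t\le\sigma^*$, and so

$$L(y)\le L(u^j)+\sigma^*\|y-u^j\|. \tag{2.2}$$

Hence every point of $K_{j+1}$ is at distance at least $\theta$ from $u^j$, while $\|u^{j+1}-u^j\|\le\theta$. ∎

We also need a converse. Consider a polygon with rational vertices $u^0,\dots,u^N$ and edges
$$u^{j+1}-u^j=\theta_js^j,\qquad\theta_j>0,\quad s^j\in\{-1,1\}^m.$$
We call it *guided* toward a rational point $z$ if each edge has a rational vector $\pi^j$, its *guide*, such that

$$\pi^j_is^j_i\ge0\ \text{ for all } i,\qquad \pi^j(y-u^{j+1})>0\ \text{ for } y\in\{u^{j+2},\dots,u^N,z\}. \tag{2.3}$$

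A *stop* for the edge is a rational vector $\xi^j$ that satisfies the second condition in (2.3) and has $\xi^js^j<0$. The next proof rescales supporting hyperplanes one after another, an idea that goes back to Afriat [1].

**Lemma 2.2.** Let a polygon be guided toward $z$. After a translation, there is a problem (1.1) with integer data and a strictly feasible point such that $z$ is the unique dual optimum and every run started at $u^0$ has iterates $u^1,\dots,u^N$. At $u^j$, $j<N$, the unique steepest direction is $s^j$. If every edge has a stop, we can also arrange that $u^{j+1}$ is the unique maximizer of $L$ on the ray from $u^j$ in direction $s^j$.

Proof: Adding a small positive multiple of $s^j$ to $\pi^j$, we may assume that $\pi^j_is^j_i>0$ for all $i$.

Put $L_N(u)=-\|u-z\|$, a minimum of $2m$ affine functions. For $j=N-1,\dots,0$ define
$$A_j(u)=L_{j+1}(u^{j+1})+\mu_j\pi^j(u-u^{j+1}),\qquad B_j(u)=L_{j+1}(u^{j+1})+\nu_j\xi^j(u-u^{j+1}),$$
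and let $L_j=\min\{L_{j+1},A_j,B_j\}$. Omit $B_j$ if stops are not given. First choose a rational $\nu_j>0$ so large that $B_j>0$ at $u^{j+2},\dots,u^N,z$. Then choose a rational $\mu_j>0$ so large that $A_j>0$ at these points and
$$A_j(u^j)<\min\{L_{j+1}(u^j),B_j(u^j)\}.$$

The three functions agree at $u^{j+1}$, so concavity gives $L_j=A_j$ on edge $j$. By induction $L_{j+1}$ is affine on each later edge, and $A_j,B_j\ge L_{j+1}$ at the ends of these edges. Thus $L_j=L_{j+1}$ on the later edges, and also at $z$. Consequently $L=L_0$ equals $A_j$ on edge $j$ for every $j$, and $z$ is its unique maximizer.

The set $\{u\mid L(u)\ge L(u^0)\}$ is bounded. Translate it into the interior of the nonnegative orthant. Add the piece $1-\frac1m\sum_i(u_i-z_i)$, which exceeds $L$ everywhere and has all slopes negative. Take $b=0$, let $X$ have one point for each piece, and read off $f$ and $g$ from the constant terms and slopes. The added piece gives a strictly feasible point. A common positive factor makes the data integral and does not affect the iterates.

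Suppose the algorithm leaves $u^j$ in direction $v^*$. Inequality (2.2) with $y=u^{j+1}$, together with $L\le A_j$, gives
$$\mu_j\|\pi^j\|_1\le\sigma^*\le\mu_j\pi^jv^*.$$
The unique maximizer of $\pi^jv$ over the box is $s^j$. Hence $v^*=s^j$, and no other direction is as steep. The concave function $L_{j+1}-A_j$ is positive at $u^j$ and zero at $u^{j+1}$, so it is negative farther along the ray. The step therefore ends at $u^{j+1}$. If $B_j$ is present, then $L\le B_j<L(u^{j+1})$ beyond that point. ∎

The optional constraint $\sum u_i\le U$ of [4; Lemma 3.1], computed from the added piece and the lower bound $L(u^0)$, is slack along the whole path.

As an illustration, start at $(1,\dots,1)$ and take $z=0$. For $i=1,\dots,m-1$ in turn, lower coordinates $1,\dots,i$ and raise the others until coordinate $i$ equals a small $\varepsilon>0$. The vector $-e_i$ is a guide. Each step nearly doubles the last coordinate, so $E(m)\ge2^{m-1}$ for every $m$.

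## 3. Construction of an Expanding Spiral

In this section we ignore the requirement that edges be sign vectors. We first build a sequence in which each point is separated from all later points by a unit margin, although the sequence is almost periodic. Each added coordinate roughly squares its drift. Let
$$h_k=2^{1-k-2^k},\qquad P_k=2^{2^k+3k-1},$$
and number the coordinates of $R^{k+1}$ from $0$ to $k$.

**Lemma 3.1.** For every $k\ge0$ there are rational vectors $a^j,c^j\in R^{k+1}$, $j=0,1,\dots$, such that

(i) $a^0=0$, and $a^j-h_kje_0$ has period $P_k$ in $j$;

(ii) $\|a^{j+1}-a^j\|\le1+\sum_{l<k}(h_l+2^{3-l})<20$;

(iii) $c^j_0=1$, and $|c^j_l|\le2^{4-l}$ for $l\ge1$;

(iv) $c^j(a^i-a^j)\ge1$ whenever $i>j$.

Proof: For $k=0$ take $a^j=j$ and $c^j=1$. Suppose the lemma holds for $k$. Write $h=h_k$, $P=P_k$ and $r=2^{2^k+2}$, so that
$$hr=2^{3-k},\qquad h_{k+1}=2h/r,\qquad P_{k+1}=2rP.$$
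Let $\bar a^j=a^j-hje_0$. Given $i>j$, apply (iv) to the index in $\{j+1,\dots,j+P\}$ that is congruent to $i$ modulo $P$. This gives

$$c^j(\bar a^i-\bar a^j)\ge1-h\min(i-j,P). \tag{3.1}$$

We define a new coordinate $y_j$ with $y_0=0$. Divide the steps $j\to j+1$ into phases of $rP$ steps, with signs $+1,-1,+1,\dots$. In each phase $y$ first rests for $P$ steps and then makes $(r-1)P$ unit moves in the direction of the sign. Thus $0\le y_j\le(r-1)P$. Let $\epsilon_j$ be the sign of the phase containing the step $j\to j+1$, and let $R_j$ count the resting steps before index $j$. Put
$$H_j=\frac{h}{2P}y_j^2+2hR_j,\qquad \kappa_j=h\epsilon_j-\frac hPy_j.$$
For $i>j$ and $D=y_i-y_j$, we claim that

$$H_i-H_j+\kappa_jD=\frac h{2P}D^2+h\epsilon_jD+2h(R_i-R_j)\ge h\min(i-j,P). \tag{3.2}$$

The equality is immediate. For the inequality we distinguish two cases.

*Case one: all moves between $j$ and $i$ belong to the phase of the step $j\to j+1$.* Then $\epsilon_jD$ counts the moves and $R_i-R_j$ counts the rests. The expression is at least $h(i-j)$.

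*Case two: some move belongs to a later phase.* All $P$ resting steps of that phase lie between $j$ and $i$, so the last term is at least $2hP$. The first two terms sum to at least $-hP/2$. This proves (3.2).

The new vectors are $(\bar a^j+H_je_0,\ y_j)$ and $(c^j,\kappa_j)$. Adding (3.1) and (3.2) gives (iv). Over $2rP$ steps, $y$ returns to its value and $H$ rises by $4hP$, which gives (i). Finally $|H_{j+1}-H_j|\le hr$ and $|\kappa_j|\le hr$, which give (ii) and (iii). ∎

One more coordinate makes all the separating hyperplanes pass through the origin. We can then expand the sequence geometrically for as long as its drift stays small. This supplies the third exponential.

**Lemma 3.2.** For every $k\ge0$ there are integers $A\ge42$ and $J$, a rational $\lambda\in(1,2]$, and rational vectors $q^j,d^j\in R^{k+2}$, $0\le j\le J$, such that

$$d^jq^j=-\tfrac12\lambda^j,\qquad d^jq^i\ge\tfrac12\lambda^i\quad(i>j), \tag{3.3}$$

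$$\|q^j\|=q^j_{k+1}=A\lambda^j,\qquad\|q^{j+1}-q^j\|\le21\lambda^j\quad(j<J),\qquad\lambda^J\ge2^{1/(2h_k)}. \tag{3.4}$$

Moreover $\|d^j\|_1\le35$, $d^j_0=1$, and $|d^j_l|\le2^{4-l}$ for $1\le l\le k$.

Proof: Let $A=42P_k$, $J=A/(2h_k)$ and $\lambda=1+1/A$. The periodic part of $a^j$ starts at zero and has steps of norm at most 21. Hence $\|a^j\|\le21P_k+h_kJ=A$ for $j\le J$. Put
$$q^j=\lambda^j(a^j,A),\qquad d^j=\Big(c^j,\ -\frac{c^ja^j+1/2}{A}\Big).$$
Then $d^jq^i=\lambda^i\big(c^j(a^i-a^j)-\frac12\big)$, which gives (3.3). The identity
$$q^{j+1}-q^j=\lambda^j(a^{j+1}-a^j+a^{j+1}/A,\ 1)$$
and the inequality $\lambda^A\ge2$ give (3.4). The bound on $\|d^j\|_1$ follows from $\|c^j\|_1\le17$. ∎

## 4. Lower Bound for Primal-Dual Ascent Algorithm

The spiral is not a guided polygon. By (2.3), a multiplier with a nonzero coefficient in the guide must move at full speed in the direction of that coefficient. We meet this requirement in two ways. The few coordinates with large coefficients are duplicated, and the copies take turns carrying the guide. The other coordinates are steered by adding to the guide a small vector that vanishes on the spiral. The second device needs only two extra multipliers in all, which is why the coefficient of $m$ in (1.3) is 1.

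**Theorem 4.1.** For every sufficiently large $m$ there is a problem (1.1) with $m$ constraints, integer data, a strictly feasible point and a unique dual optimum $u^*$, and there is a starting point $u^0\ne u^*$, such that every run of the algorithm reaches an iterate $u^N$ with
$$\|u^N-u^*\|\ge2^{2^{2^k}}\|u^0-u^*\|,\qquad k=m-O(\log m).$$
Each of the first $N$ steps follows the unique steepest direction and ends at the unique maximum of $L$ along its ray.

Proof: Let
$$k_0=\lceil4\lg m\rceil+24,\qquad n=m-4400(k_0+2)-1,\qquad k=k_0+n-2,$$
and take the spiral of Lemma 3.2 for this $k$.

Call coordinates $0,\dots,k_0$ and $k+1$ *heavy*, and the other $n-2$ coordinates *light*. Let $y^j$ and $\beta^j$ be the light parts of $q^j$ and $d^j$. Let $p^j\in R^{2(k_0+2)}$ be the heavy part of $q^j$ followed by its negative. Let $\alpha^j\ge0$ consist of the positive parts and then the negative parts of the heavy coordinates of $d^j$. Then

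$$\alpha^jp^i+\beta^jy^i=d^jq^i,\qquad1\le\|\alpha^j\|_1\le35,\qquad\|\beta^j\|_1\le2^{4-k_0}. \tag{4.1}$$

We construct a path $u(t)$ in which every coordinate has velocity $\pm1$. Its $m$ coordinates form 2200 copies of $R^{2(k_0+2)}$, a steering block $R^n$, and one last coordinate. Time is divided into rounds $j=0,\dots,J$. Round $j$ lasts $22\lambda^j$ and consists of 2200 turns of length $\tau_j=\lambda^j/100$, one for each copy in a fixed order. The path ends when round $J$ begins.

STEP 1: *The copies.* Each copy is at $p^j$ when its turn in round $j$ begins. Before its first turn all its coordinates rise, so it starts within distance 22 of $p^0$.

The time between the beginnings of its turns in rounds $j$ and $j+1$ is its *passage* $j$. This lasts at least $22\lambda^j$. During the passage each coordinate first rises and then falls, switching so as to arrive at its value in $p^{j+1}$. By (3.4) this is possible, and every coordinate rises for a time of at least $\lambda^j/2>2\tau_j$. Within a passage, every coordinate is a concave function of time.

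STEP 2: *The steering block.* For $r=0,\dots,n$ let $\rho^r\in R^n$ have components $\rho^r_i=r+\frac12-i$, $i=1,\dots,n$, and let $\chi^r$ be its sign vector. Since $\chi^r-\chi^{r-1}=2e_r$, the convex hull of the vectors $\pm\chi^r$ contains the unit ball of $\|\cdot\|_1$. Embed the light coordinates in $R^n$ by
$$I(y)=\frac1{2n^2}\sum_{i=1}^{n-2}y_i\big(e_i-(n-i)e_{n-1}+(n-1-i)e_n\big).$$
Then $\rho^rI(y)=0$ for every $r$, and $\|I(y)\|_1\le\|y\|$.

It follows that $\|I(y^{j+1})-I(y^j)\|_1\le21\lambda^j$. The steering block $w(t)$ can therefore travel from $I(y^j)$ to $I(y^{j+1})$ during round $j$ using only the velocities $\pm\chi^r$, each for one interval of rational length.

When its velocity in round $j$ is $\pm\chi^r$, put
$$\tilde\beta=2n^2(\beta^j,0,0),\qquad\zeta=\tilde\beta\pm2\|\tilde\beta\|_1\rho^r,$$
with the same sign. Since $|\rho^r_i|\ge\frac12$, no component of $\zeta$ opposes the velocity. Also

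$$\zeta I(y)=\beta^jy\ \text{ for all }y,\qquad\|\zeta\|_1\le6n^4\|\beta^j\|_1<10^{-5}. \tag{4.2}$$

STEP 3: *The vertices.* All turn boundaries and changes of velocity occur at rational times. Choose a rational $\theta>0$ of which they are all integer multiples, and put a vertex at every multiple of $\theta$. Let the last coordinate take the values $0,\theta,0,\theta,\dots$ at the successive vertices.

STEP 4: *The guides.* We show that this polygon is guided toward $z=0$. Consider an edge that ends at time $t$ and lies in a turn of round $j$ beginning at time $t_0$. Let $p(\cdot)$ be the path of the copy whose turn it is. Let $\pi$ equal $\alpha^j$ on that copy, $\zeta$ on the steering block, and zero elsewhere. The sign condition in (2.3) holds. Put
$$G(t')=\pi u(t')=\alpha^jp(t')+\zeta w(t'),\qquad a=\|\alpha^j\|_1.$$
We must show that $G(t)<0$ and that $G(t')>G(t)$ for $t'>t$.

A time $t'$ in passage $l$ of this copy is within $66\lambda^l$ of the beginnings of rounds $l$ and $l+1$. Hence (4.2) gives

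$$|\zeta w(t')-\beta^jy^i|\le\lambda^l/1000\qquad\text{for } i=l,\ l+1. \tag{4.3}$$

Since $t\le t_0+\tau_j$, we obtain from (3.3), (4.1) and (4.3) that

$$G(t)\le\lambda^j\Big(-\frac12+\frac a{100}+\frac1{1000}\Big)<0. \tag{4.4}$$

Between $t_0$ and $t_0+2\tau_j$, the function $G$ increases at rate at least $a-10^{-5}>0$. Now let $t'\ge t_0+2\tau_j$ lie in passage $l\ge j$. Because $\alpha^j\ge0$, the function $\alpha^jp(\cdot)$ is concave on the part of that passage after time $t_0+2\tau_j$. It is at least its value at one end of that interval, so one of two cases holds.

*Case one: $l=j$ and $\alpha^jp(t')\ge\alpha^jp^j+2a\tau_j$.* Then
$$G(t')\ge\lambda^j\Big(-\frac12+\frac{2a}{100}-\frac1{1000}\Big),$$
which exceeds the bound in (4.4) because $a\ge1$.

*Case two: $\alpha^jp(t')\ge\alpha^jp^i$ for some $i\in\{l,l+1\}$ with $i>j$.* Then
$$G(t')\ge\lambda^i/2-\lambda^l/1000>0>G(t).$$

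Thus $\pi$ is a guide.

STEP 5: *The stops.* For an edge with direction $s$ and guide $\pi$, let $\xi=\pi-(1+\|\pi\|_1)s_me_m$. Then $\xi s<0$. At the end of the edge, $s_mu_m$ has the largest value it takes at any vertex or at $z$. The added term therefore preserves the second condition in (2.3), and $\xi$ is a stop.

Lemma 2.2 now applies. The first vertex has norm at most $A+22\le2A$. At the last vertex the first copy is at $p^J$, which has norm $A\lambda^J$. By (3.4) the ratio is at least $2^{2^{2^k+k-2}-1}$, and this is at least $2^{2^{2^k}}$ for $k\ge3$. ∎

## 5. Upper Bound for Arbitrary Norms

In this section only, $\|\cdot\|$ is any norm on $R^m$ and $\|\cdot\|_*$ is its dual. Let
$$\delta_m=(5m)^{-2^{m+1}}.$$
We shall show that each time the path quadruples its distance from the optimum, it gives up a neighborhood of some direction from the optimum for good. A packing argument then limits the number of quadruplings. The size of the neighborhood comes from the following lemma.

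**Lemma 5.1.** Let a polygon $u^0,\dots,u^N$ have edge lengths $\theta_j>0$ and total length $\Theta$. Suppose there are vectors $\pi^j$ with
$$\|\pi^j\|_*=1,\qquad\pi^j(u^{j+1}-u^j)=\theta_j,\qquad\pi^j(u^i-u^{j+1})\ge0\ \text{ for } i>j.$$
Then $\Delta=\max_{i,j}\pi^j(u^{j+1}-u^i)$ is at least $\delta_m\Theta$.

Proof: Put $\delta=\Delta/\Theta\in(0,1]$. By Auerbach's lemma the dual space has coordinates in which $\|\pi\|_\infty\le\|\pi\|_*\le m\|\pi\|_\infty$. Define the concave functions
$$M_j(\pi)=\min\Big\{\min_{i\ge j}\pi u^i,\ \Delta+\min_{i\ge0}\pi u^i\Big\},$$
$$\varphi_j(\pi)=M_{j+1}(\pi)-\pi u^j,\qquad\psi_j(\pi)=M_j(\pi)-\pi u^j.$$
We have $M_0\le\dots\le M_N\le M_0+\Delta$. For $j<N$,

$$\psi_j=\min(\varphi_j,0),\qquad\varphi_j(\pi)=\psi_{j+1}(\pi)+\pi(u^{j+1}-u^j),\qquad\varphi_j^+=M_{j+1}-M_j. \tag{5.1}$$

A *$d$-slice* is a set $C$ obtained from the cube $[-1,1]^m$ by fixing $m-d$ coordinates. Let $S(C)=\sum_j\max_C\varphi_j^+$. We prove by induction on $d$ that

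$$S(C)\le25m^2\delta^{2^{-d}}\Theta\quad\text{for every $d$-slice } C. \tag{5.2}$$

This suffices. Indeed $\varphi_j(\pi^j)=\theta_j$, so the whole cube has $S\ge\Theta$, and (5.2) with $d=m$ gives $\delta\ge\delta_m$.

For $d=0$ the sum telescopes and is at most $\Delta$. Let $d\ge1$ and $\eta=5m\delta^{2^{-d}}$. All maxima below are over $C$, and distances in $C$ are measured by $\|\cdot\|_\infty$. Let $\bar\pi$ maximize $\psi_N$.

*Case one: every $\varphi_j$ has a maximizer within distance $\eta$ of $\bar\pi$.* By (5.1),
$$\max\varphi_j^+=\max\varphi_j-\max\psi_j\le\max\psi_{j+1}-\max\psi_j+\bar\pi(u^{j+1}-u^j)+m\eta\theta_j.$$
Summing gives $S(C)\le M_N(\bar\pi)-M_0(\bar\pi)+m\eta\Theta\le\Delta+m\eta\Theta$, which implies (5.2).

*Case two: some $\varphi_j$ has a maximizer farther than $\eta$ from $\bar\pi$.* For a continuous concave function $\varphi$ on $C$, put
$$\ell(\varphi)=\max\{\min(\varphi(\pi),\varphi(\pi'))\mid\pi,\pi'\in C,\ \|\pi-\pi'\|_\infty\ge\eta\},$$
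$$V(\varphi)=\max\varphi-\ell(\varphi)\ge0.$$
Thus $V$ measures how far one must descend from the top of $\varphi$ to reach a level set of diameter at least $\eta$. We need three facts about it.

First, by concavity the segment from $\bar\pi$ to the distant maximizer contains a point $\pi'$ at distance $\eta$ from $\bar\pi$ with $\varphi_j(\pi')\ge\varphi_j(\bar\pi)$. The function $\psi_N-\varphi_j$ is the sum of $-\pi(u^N-u^j)$ and a function with values in $[0,\Delta]$. Comparing $\psi_N$ at $\pi'$ and $\bar\pi$ gives

$$V(\psi_N)\le\Delta+m\eta\Theta. \tag{5.3}$$

Second, truncation at zero commutes with both $\max$ and $\ell$. Hence for every $j<N$,

$$V(\varphi_j)-V(\psi_j)=\max\varphi_j^+-\ell(\varphi_j)^+. \tag{5.4}$$

Third, for every $j<N$,

$$V(\varphi_j)\le V(\psi_{j+1})+m\eta\theta_j. \tag{5.5}$$

To see this, let $\hat\pi$ maximize $\varphi_j$. The convex set
$$\{\pi\in C\mid\psi_{j+1}(\pi)\ge\psi_{j+1}(\hat\pi)-V(\psi_{j+1})\}$$
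contains $\hat\pi$ and has diameter at least $\eta$. Either it lies in the ball of radius $\eta$ about $\hat\pi$, or it reaches the boundary of that ball. In both cases its intersection with the ball has diameter at least $\eta$. On this intersection (5.1) gives $\varphi_j\ge\varphi_j(\hat\pi)-V(\psi_{j+1})-m\eta\theta_j$, which proves (5.5).

Summing (5.4) and using (5.5) and (5.3), we obtain

$$S(C)\le\Delta+2m\eta\Theta+\sum_j\ell(\varphi_j)^+. \tag{5.6}$$

Now $\varphi_j\ge\ell(\varphi_j)$ on a segment whose projection on some free coordinate of $C$ has length at least $\eta$. Therefore
$$\eta\,\ell(\varphi_j)^+\le\sum_{i\text{ free}}\int_{-1}^1\max\{\varphi_j^+(\pi)\mid\pi\in C,\ \pi_i=p\}\,dp.$$
Sum over $j$ and apply (5.2) to the $(d-1)$-slices. The last term in (5.6) is then at most
$$\frac{2m}\eta\cdot25m^2\delta^{2^{1-d}}\Theta=10m^2\delta^{2^{-d}}\Theta.$$
The middle term in (5.6) has this same value, and $\Delta\le\delta^{2^{-d}}\Theta$. This proves (5.2). ∎

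**Theorem 5.1.** Let $K_1\supseteq\dots\supseteq K_N$ be closed convex sets in an $m$-dimensional normed space. Let $u^0$ be given, and let $u^{j+1}$ be a point of $K_{j+1}$ nearest to $u^j$. For every $z\in K_N$, both $\max_j\|u^j-z\|$ and $\sum_j\|u^{j+1}-u^j\|$ are at most

$$\delta_m^{-1}\,4^{\,1+(5/\delta_m)^m}\,\|u^0-z\|. \tag{5.7}$$

Proof: Discard steps of length zero. If $u^0=z$ there are no other steps, so assume $r=\|u^0-z\|>0$.

Let $\theta_j=\|u^{j+1}-u^j\|$. Separating $K_{j+1}$ from the open ball of radius $\theta_j$ about $u^j$ gives a vector $\pi^j$ with
$$\|\pi^j\|_*=1,\qquad\pi^j(u^{j+1}-u^j)=\theta_j,\qquad\pi^j(y-u^{j+1})\ge0\ \text{ for } y\in K_{j+1}.$$
Every subarc of the polygon satisfies the hypotheses of Lemma 5.1 with these vectors. Hence a subarc of length $\Theta$ contains a point $y'$ for which some $\pi^j$ satisfies

$$\pi^j(y-y')\ge\delta_m\Theta\quad\text{for } y=z\text{ and for all } y\text{ on the polygon after the subarc}. \tag{5.8}$$

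Let $R=\max_j\|u^j-z\|$, and let $F$ be the largest integer with $4^Fr\le R$. For $i=1,\dots,F$, take the subarc of length $4^ir/2$ that ends where the distance from $z$ first equals $4^ir$. It begins after the distance first equals $4^{i-1}r$, so these subarcs follow one another. Let $y^i$ be the point that (5.8) supplies on subarc $i$. Then
$$4^ir/2\le\|y^i-z\|\le4^ir.$$

For $l>i$, the segment from $z$ to $y^l$ contains a point $y$ with $\|y-z\|=\|y^i-z\|$. Inequality (5.8) holds at both ends of this segment, and hence at $y$. Therefore
$$\|y-y^i\|\ge\delta_m4^ir/2\ge\tfrac12\delta_m\|y^i-z\|.$$
The $F$ unit vectors $(y^i-z)/\|y^i-z\|$ are thus at mutual distances at least $\delta_m/2$. Comparing the volumes of the balls of radius $\delta_m/4$ about them with that of the ball of radius $1+\delta_m/4$ gives $F\le(5/\delta_m)^m$.

Finally $R<4^{F+1}r$, and (5.8) for the whole polygon with $y=z$ bounds its length by $R/\delta_m$. ∎

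By Lemma 2.1, the theorem applies to the primal-dual algorithm with any norm in (2.1) and with $z$ any dual optimum. Taking lg three times of the factor in (5.7) gives $m+\lg m+\lg\lg m+O(1)$. Together with Theorem 4.1, this proves (1.3).

## 6. Greedy Rule for Nested Convex Bodies

In the problem of chasing nested convex bodies, sets $K_1\supseteq K_2\supseteq\cdots$ are revealed one at a time, and a player must move into each. The competitive ratio of a rule is the worst ratio of its total movement to the distance from the start to the last set. The greedy rule always moves to a nearest point.

Argue et al. [2] prove that the greedy ratio is $O(m^{(m+1)/2})$ in the Euclidean norm, and they announce a singly exponential lower bound due to Angel, Bubeck and Nazarov. A different rule achieves ratio $m$ in every norm (Sellke [11]).

**Corollary 6.1.** The competitive ratio $\Gamma(m)$ of the greedy rule in $R^m$ with the maximum norm satisfies
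$$\lg\lg\lg\Gamma(m)=m+O(\log m),$$
however ties are broken. The upper bound holds in every norm.

Proof: The upper bound is Theorem 5.1 with $z$ a point of the last set nearest to the start. For the lower bound, present the level sets $K_1,\dots,K_N$ of the example in Theorem 4.1. In the notation of Lemma 2.2, $K_{j+1}$ lies in the half space $\pi^j(u-u^{j+1})\ge0$. This half space meets the box of radius $\theta_j$ about $u^j$ only at $u^{j+1}$, so the greedy rule follows the polygon. It travels at least $\|u^N-u^*\|-\|u^0-u^*\|$, whereas a single move to $u^*$ serves every request. ∎

Some largeness in the examples is unavoidable. By Lemma 2.1 a step is no longer than the current distance to the optimum, so it at most doubles that distance. A triply exponential excursion therefore needs doubly exponentially many steps.

If only the step rule of [4] is of interest, our construction comes within about a square of this count. Omit the last coordinate and the stops, and put vertices only at turn boundaries and changes of velocity. Each round then has $O(m)$ edges, so
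$$|X|=O(mJ)=2^{2^{k+1}+O(k)}.$$
Thus $O(\log\log|X|)$ multipliers already allow the distance to the optimum to grow by a factor $2^{|X|^{1/2-o(1)}}$.
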